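\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Jl}{{}_aJ^{\alpha}_x}
\newcommand{\Jr}{{}_xJ^{\alpha}_b}
\newcommand{\Dl}{{}_a^CD^{\alpha}_x}

\begin{document}

\title{Lavrentiev Gaps and Singular Minimizers for Autonomous Problems
of the Fractional Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the classical calculus of variations, a coercive convex Lagrangian that
does not depend on the independent variable has Lipschitz minimizers and no
Lavrentiev gap. We prove that both statements fail for Caputo derivatives of
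every order $0<\alpha<1$, already for scalar real-analytic Lagrangians, and we
find exactly where the failure begins. Let $L(y,v)$ be coercive with exponent
$p>1/\alpha$, and let $\partial L/\partial y$ grow at most like $|v|^q$.
Interior regularity, the Euler--Lagrange equation in integral form, and the
absence of a gap hold for all such Lagrangians if and only if
$q\le(1+\alpha)p-1$. Beyond this exponent, for Lagrangians of nearly
$p$-growth, we determine the largest Hausdorff dimension of the set of values
that a minimizer takes at its singular points. For $q>(p-1)/(1-\alpha)$, it
can happen that no minimizer is absolutely continuous, and that the infimum
over absolutely continuous functions is strictly larger than the minimum.
\end{abstract}

\section{Introduction}

Variational principles with derivatives of non-integer order go back to Riewe,
who used them to describe friction \cite{Riewe}. A basic problem of the
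subject \cite{MT} is to minimize
\begin{equation}\label{eq:J}
\cJ[y]=\int_a^b L\left(x,y(x),\Dl y(x)\right)dx,
\qquad y(a)=y_a,\quad y(b)=y_b,
\end{equation}
where $L=L(x,y,v)$ and $\Dl$ is the Caputo derivative of order $0<\alpha<1$.
By means of a fractional DuBois--Reymond lemma, Lazo and Torres \cite{LT}
showed that a minimizer of class $C^1$ satisfies
\begin{equation}\label{eq:EL}
\Jr L_y+L_v=K(b-x)^{\alpha-1}
\end{equation}
for some constant $K$. From this they deduced an Euler--Lagrange equation
containing only Caputo derivatives.

The regularity of the minimizer is a hypothesis in \cite{LT}. Later necessary
conditions likewise concern minimizers whose Caputo derivative is continuous,
piecewise continuous or bounded \cite{Ferreira,BB,BF,YYM}. The direct method,
however, produces a minimizer whose derivative is only $p$-integrable. Under
growth conditions that make the functional differentiable, existence theory is
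available \cite{Bourdin,BOT}. One would like to know, more generally, when
minimizers are regular, when they satisfy \eqref{eq:EL}, and when smooth
functions reach the same infimum.

For $\alpha=1$ these questions are well understood. If $L$ depends on $x$,
minimizers may be singular and may violate the integral Euler--Lagrange
equation, and the infimum over smooth functions may exceed the minimum
\cite{BM,Davie,Gratwick}. The last phenomenon is called a Lavrentiev gap. If
$L=L(y,v)$ is autonomous, none of this occurs, whatever the growth of $L$ from
above. Clarke and Vinter proved that minimizers are then Lipschitz \cite{CV},
and Alberti and Serra Cassano excluded the gap under still weaker hypotheses
\cite{ASC}. Both results come from the freedom to reparametrize time, which
also yields conservation of energy. To our knowledge, neither theorem has been
proved or disproved for \eqref{eq:J}.

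Here we settle both questions. Suppose that $L\ge c|v|^p-C$ with $p>1/\alpha$
and that $|L_y|\le C(1+|v|^q)$. The answers depend on the exponents
\begin{equation}\label{eq:qd}
q_d=p+\frac{\alpha p-1}{1-\alpha d}\quad(0\le d\le1),
\qquad q_0=(1+\alpha)p-1,\qquad q_1=\frac{p-1}{1-\alpha}.
\end{equation}
For $q\le q_0$, minimizers are regular in the interior, satisfy \eqref{eq:EL},
and there is no gap, whether or not $L$ depends on $x$. For every $q>q_0$, all
three conclusions fail for some real-analytic autonomous Lagrangian. Autonomy
therefore does not improve the admissible exponent at all. For $q>q_d$, the
values taken by a minimizer at its singular points can form a set of dimension
$d$, and $q_d$ is optimal among Lagrangians of nearly $p$-growth. For $q>q_1$,
there can be a gap between the minimum and the whole class of absolutely
continuous functions, which is the class on which the Caputo derivative is
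usually defined. This last phenomenon has no counterpart for $\alpha=1$.

The examples exploit memory. We place thin barriers at certain levels of $y$.
A barrier is cheaper to cross quickly than slowly. A quick crossing, however,
leaves a large Caputo derivative behind, and this switches on a thinner barrier
nested in the first. The use of convex penalties that act only at large
velocities is familiar from nonautonomous constructions
\cite{BM,Davie,Gratwick}. Cantor sets have been used to create gaps for
multiple integrals with variable coefficients \cite{FMM,BDS}, and autonomous
gaps are known for problems of second order \cite{CM,Sarychev}. In our problem
there is one unknown, one derivative of order less than one, and no variable
coefficient.

Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} contains two lemmas
on the behavior of fractional derivatives near a level set. The examples are
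constructed in Section~\ref{sec:4}, and their optimality is proved in
Section~\ref{sec:5}. Section~\ref{sec:6} gives our conclusions.

\section{The Fractional Calculus}\label{sec:2}

Throughout, $0<\alpha<1$ and $p>1/\alpha$. We write $t_+=\max(t,0)$ and
$\langle v\rangle=2+|v|$, and $T_M$ is the truncation to $[-M,M]$. The symbols
$\mathcal H^d$ and $\dim$ denote Hausdorff measure and dimension. Positive
constants $c,C$ may change from line to line. We fix a convex
$\psi\in C^\infty(\R)$ with
\[
\psi=0\text{ on }(-\infty,0],\qquad 0<\psi'\le1\text{ on }(0,\infty),
\qquad t-1\le\psi(t)\le t_+ .
\]
The left and right Riemann--Liouville integrals are
\[
\Jl f=\frac1{\Gamma(\alpha)}\int_a^x(x-s)^{\alpha-1}f(s)\,ds,\qquad
\Jr f=\frac1{\Gamma(\alpha)}\int_x^b(s-x)^{\alpha-1}f(s)\,ds .
\]

\begin{definition}[Admissible functions and singular set]
A real function $y$ is admissible if $y=y_a+\Jl u$ with $u\in L^p(a,b)$ and
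$y(b)=y_b$. Its Caputo derivative is
$\Dl y:=\frac{d}{dx}\,{}_aJ_x^{1-\alpha}(y-y_a)=u$. Its singular set $E$
consists of the points of $(a,b)$ having no neighborhood on which $u$ is
essentially bounded. The elements of $y(E)$ are its singular values.
\end{definition}

The letter $u$ always denotes the Caputo derivative of $y$, and similarly for
$u_k$ and $\bar u$. We leave $b$ out of $E$ because the right-hand side of
\eqref{eq:EL} is unbounded there even in the simplest problems.

\begin{definition}[Regular Lagrangians]
A Lagrangian is regular if $L$, $L_y$, $L_v$ are continuous on
$[a,b]\times\R^2$, $L$ is strictly convex in $v$, and $L\ge c|v|^p-C$.
\end{definition}

For absolutely continuous $y$, the derivative above equals the usual
expression ${}_aJ_x^{1-\alpha}y'$. Hence an absolutely continuous function
with the given boundary values and finite energy is admissible. All upper
bounds on $L$ and its derivatives are understood to be uniform for
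$x\in[a,b]$ and $y$ in bounded sets. By convexity, a regular Lagrangian
satisfies
\begin{equation}\label{eq:coer}
vL_v(x,y,v)\ge L(x,y,v)-L(x,y,0)\ge c|v|^p-C
\end{equation}
for bounded $y$. Thus $L_v(x,y,\cdot)$ has an inverse $V(x,y,\cdot)$. The
function $V$ is continuous, also when extended by $V(x,y,\pm\infty)=\pm\infty$.

\begin{theorem}[Mapping properties; see \cite{SKM}]\label{thm:map}
The operators $\Jl$ and $\Jr$ are bounded from $L^r$ to $L^s$ if
$1<r<1/\alpha$ and $1/s=1/r-\alpha$, with norm independent of the interval.
They are bounded from $L^1$ to $L^s$ for $s<1/(1-\alpha)$, and from $L^r$ to
$C^{\alpha-1/r}$ for $1/\alpha<r\le\infty$. In the interior of the interval
they map functions that are locally $C^\beta$ to functions that are locally
$C^{\beta'}$, for every $\beta'<\beta+\alpha$.
\end{theorem}

\begin{theorem}[Lower semicontinuity; see \cite{Dacorogna}]\label{thm:lsc}
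Let $L$ be continuous, bounded below and convex in $v$. If $y_k\to y$
uniformly and $u_k\rightharpoonup u$ in $L^p$, then
$\int_IL(x,y,u)\,dx\le\liminf\int_IL(x,y_k,u_k)\,dx$ for every interval $I$.
\end{theorem}

These two theorems show that \eqref{eq:J} has a minimizer for every regular
Lagrangian. We also need the following bound, in the spirit of Kaufman's bound
for Sobolev maps \cite{Kaufman}. Put
\begin{equation}\label{eq:D}
D(d)=\frac{d(\alpha p-1)}{p-d}=1-\frac{\alpha p}{q_d-p+1}.
\end{equation}

\begin{lemma}\label{lem:dist}
Let $y$ be admissible, $S\subset[a,b]$ and $0<d\le1$. If $\dim S<D(d)$, then
$\mathcal H^d(y(S))=0$.
\end{lemma}

\begin{proof}
Let $\mathcal Mu\in L^p$ be the Hardy--Littlewood maximal function of $u$, and
let $I$ be an interval with left endpoint $x_0$. On $I$, the derivative of
$\Jl(u\mathbf 1_{(a,x_0)})$ is bounded by $C(x-x_0)^{\alpha-1}\mathcal Mu(x)$.
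H\"older's inequality, applied to this term and to $\Jl(u\mathbf 1_I)$, gives
$\operatorname{osc}_Iy\le C|I|^{\alpha-1/p}\|\mathcal Mu\|_{L^p(I)}$. Hence,
for nonoverlapping intervals $I_j$,
\[
\sum_j(\operatorname{osc}_{I_j}y)^d
\le C\|\mathcal Mu\|_p^d\Big(\sum_j|I_j|^{D(d)}\Big)^{1-d/p}.
\]
The set $S$ has covers by dyadic subintervals of $[a,b]$ for which the last
sum is arbitrarily small.
\end{proof}

\section{Two Lemmas on Level Sets}\label{sec:3}

The first lemma says that a function which has spent little time above one
level has a large Caputo derivative, on average, at all higher levels. No
monotonicity of the function is assumed. The proof refines the convexity
inequality for nonlocal derivatives (see, e.g., \cite{CC}).

\begin{lemma}[The crossing lemma]\label{lem:cross}
Let $y=y_a+\Jl u$ with $u\in L^p$, let $y_a\le\ell<\ell_*$, and let
$T\in(a,b]$. Let $\chi$ be continuous and nondecreasing, with $\chi=0$ on
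$(-\infty,\ell_*]$. If $t>0$ and $|\{x\in[a,T]:y(x)>\ell\}|\le t$, then
\[
\int_a^T\chi(y)\,u\,dx\ \ge\
\frac{\ell_*-\ell}{\Gamma(1-\alpha)\,t^\alpha}\int_a^T\chi(y)\,dx .
\]
\end{lemma}

\begin{proof}
Extend $y$ by $y_a$ to the left of $a$, and let $\phi(\xi)=\int_{-\infty}^\xi\chi$.
Convexity of $\phi$, used at the points $\xi$ and $\max(\eta,\ell_*)$, gives
\[
\chi(\xi)(\xi-\eta)\ge\phi(\xi)-\phi(\eta)+\chi(\xi)(\ell_*-\eta)_+ .
\]
If $u\in C_c^\infty(a,b)$, then $y$ is smooth, and integration by parts gives
\[
u(x)=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^x
\frac{y(x)-y(s)}{(x-s)^{1+\alpha}}\,ds .
\]
The same formula holds for the Caputo derivative of $\phi(y)$. Therefore
\[
\chi(y)u\ge\Dl\phi(y)+\chi(y)R,\qquad
R(x)=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^x
\frac{(\ell_*-y(s))_+}{(x-s)^{1+\alpha}}\,ds .
\]
Since $\phi(y_a)=0$, we have
$\int_a^T\Dl\phi(y)\,dx={}_aJ_T^{1-\alpha}\phi(y)\ge0$. Thus
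$\int_a^T\chi(y)u\,dx\ge\int_a^T\chi(y)R\,dx$. By density and Fatou's lemma,
this holds for all $u\in L^p$. For $x\le T$, the numerator in $R(x)$ is at
least $\ell_*-\ell$ outside a set of measure at most $t$. As the kernel
decreases with $x-s$,
\[
R(x)\ge\frac{\alpha(\ell_*-\ell)}{\Gamma(1-\alpha)}\int_t^\infty
\frac{ds}{s^{1+\alpha}}=\frac{\ell_*-\ell}{\Gamma(1-\alpha)\,t^\alpha}.
\qedhere
\]
\end{proof}

The second lemma concerns equation \eqref{eq:EL}. It gives a H\"older estimate
that uses a bound on the source only where the solution is bounded. It will be
needed in Theorem~\ref{thm:dim}.

\begin{lemma}[The truncation lemma]\label{lem:trunc}
Let $f\in L^\infty(a,b)$, $K\in\R$ and $P(x)=K(b-x)^{\alpha-1}-\Jr f$. Suppose
that $|f|\le A$ almost everywhere on $\{|P|<M\}$. Then, for $a\le x<z<b$,
\[
|T_MP(x)-T_MP(z)|\le C_\alpha\left(A+M(b-z)^{-\alpha}\right)(z-x)^\alpha ,
\]
where $C_\alpha$ depends only on $\alpha$.
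\end{lemma}

\begin{proof}
Since $P$ is continuous on $[a,b)$, we may pass to subintervals and assume
that $|P|<M$ on $[x,z]$. Let $\lambda=P(z)$ and
$Z=\{\xi\in[z,b):P(\xi)=\lambda\}$. For $\xi\in Z$ and $\xi<r\le b$, put
\[
G(\xi,r)=\int_r^b\frac{P(s)-\lambda}{(s-\xi)^{1+\alpha}}\,ds .
\]
For $\tau>\xi+\varepsilon$ one has
\[
\int_{\xi+\varepsilon}^\tau\frac{(\tau-s)^{\alpha-1}}{(s-\xi)^{1+\alpha}}\,ds
=\frac{(\tau-\xi-\varepsilon)^\alpha}{\alpha\,\varepsilon^\alpha(\tau-\xi)} .
\]
With Fubini's theorem, this yields the usual formula for a truncated Marchaud
derivative (cf.\ \cite[\S6]{SKM}):
\begin{equation}\label{eq:march}
\alpha G(\xi,\xi+\varepsilon)=\frac{\lambda}{(b-\xi)^{\alpha}}
-\frac K\varepsilon\,\cK\Big(\frac{b-\xi}\varepsilon\Big)
+\frac1{\Gamma(\alpha)}\int_0^{(b-\xi)/\varepsilon}\cK(t)f(\xi+\varepsilon t)\,dt .
\end{equation}
Here $\cK(t)=(t^\alpha-(t-1)_+^\alpha)/t$ is integrable on $(0,\infty)$ and is
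$O(t^{\alpha-2})$ at infinity. We claim that
\begin{equation}\label{eq:maxp}
S:=\sup_{\xi\in Z,\ \xi<r\le b}(b-\xi)^\alpha|G(\xi,r)|\ \le\
B:=\frac1\alpha\Big(|\lambda|+\frac{\|\cK\|_1}{\Gamma(\alpha)}A(b-z)^\alpha\Big).
\end{equation}

Suppose that $S>B$, and take a maximizing sequence converging to $(\xi,r)$.
The set $Z$ can accumulate at $b$ only if $K=\lambda=0$, and in that case $G$
is bounded by \eqref{eq:march}. Hence $\xi<b$ and $\xi\in Z$. Since $|f|\le A$
near $\xi$, formula \eqref{eq:march} excludes $r=\xi$. So $S$ is finite and is
attained at $(\xi,r)$, with $r<b$ because $G(\xi,b)=0$. At this extremum
$\partial_rG(\xi,r)=0$, which means that $r\in Z$. The function
$\rho(s)=((s-r)/(s-\xi))^{1+\alpha}$ increases on $[r,b]$ from $\rho(r)=0$.
Integration by parts gives $G(\xi,r)=\int_r^bG(r,s)\rho'(s)\,ds$, and so
\[
S\le S\,\frac{(b-\xi)^\alpha}{(b-r)^\alpha}\,\rho(b)=S\,\frac{b-r}{b-\xi}<S .
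\]
This contradiction proves \eqref{eq:maxp}.

Now consider the kernel
\[
\Pi(s)=\frac{\sin\pi\alpha}{\pi}\Big(\frac{z-x}{s-z}\Big)^\alpha\frac1{s-x},
\qquad s>z .
\]
Euler's beta integral gives $\int_z^\infty\Pi\,ds=1$ and
$\int_z^\tau\Pi(s)(\tau-s)^{\alpha-1}ds=(\tau-x)^{\alpha-1}$ for $\tau>z$.
Therefore $P(x)=\int_z^b\Pi P\,ds-{}_xJ_z^\alpha f$, that is,
\[
P(x)-\lambda=\int_z^b\Pi\,(P-\lambda)\,ds-\lambda\int_b^\infty\Pi\,ds
-{}_xJ_z^\alpha f .
\]
The last two terms satisfy the required bound. After an integration by parts,
the first becomes
\[
\frac{\sin\pi\alpha}{\pi}(z-x)^\alpha\int_z^bG(z,s)\,
\frac{d}{ds}\Big(\frac{s-z}{s-x}\Big)ds .
\]
By \eqref{eq:maxp}, its modulus is at most $B(b-z)^{-\alpha}(z-x)^\alpha$.
\end{proof}

\section{Autonomous Problems with a Lavrentiev Gap}\label{sec:4}

In this section $[a,b]=[0,1]$, $y_a=0$ and $y_b=1$.

\begin{theorem}[Singular minimizers of autonomous problems]\label{thm:main}
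Let $0<\alpha<1$, $p>1/\alpha$, $0<d\le1$ and $N>0$. There is a real-analytic
regular Lagrangian $L=L(y,v)$ with $L_{vv}>0$ and, for some $C$ and $\nu$,
\begin{equation}\label{eq:growth}
L\le C\langle v\rangle^p\log^\nu\langle v\rangle,\qquad
|L_y|\le C\langle v\rangle^{q_d}\log^\nu\langle v\rangle ,
\end{equation}
such that every admissible $y$ with $\cJ[y]\le\min\cJ+N$ has the following
properties.
\begin{enumerate}
\item[(i)] Its singular values satisfy $\mathcal H^d(y(E))>0$, and
$\dim E\ge D(d)$.
\item[(ii)] If $d<1$, then either $L_y(y,u)\notin L^1(0,1)$, or there is no
constant $K$ for which \eqref{eq:EL} holds almost everywhere.
\item[(iii)] If $d=1$, then $y$ is not absolutely continuous.
\end{enumerate}
In particular, the infimum over functions with bounded Caputo derivative is at
least $\min\cJ+N$. If $d=1$, so is the infimum over absolutely continuous
functions.
\end{theorem}

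\begin{proof}
\emph{Step 1: a Cantor set of levels.} Put
\[
\lambda=2^{1/d}\ge2,\qquad \Lambda=\lambda^{1/(q_d-p)}>1,\qquad
\vartheta=\tfrac12\Lambda^{-p}.
\]
By \eqref{eq:qd}, $\lambda\Lambda\vartheta^\alpha=1$. Up to powers of $m$,
generation $m$ of the construction will have length $\lambda^{-m}$, duration
$\vartheta^m$ and velocity $\Lambda^m$. Let
\[
w_m=\lambda^{1-m}\,\frac{m+1}{2m},\qquad g_m=\frac{w_m-2w_{m+1}}3,
\qquad\text{so that}\quad
\frac{\lambda^{1-m}}{6m(m+1)}\le g_m\le\lambda^{1-m}.
\]
We define families $\cF_m$ of $2^{m-1}$ closed intervals of length $w_m$,
starting from $\cF_1=\{[0,1]\}$. Each $I\in\cF_m$ is divided, from left to
right, into a gap, a child, a gap, a child and a gap. The three gaps are open
intervals of length $g_m$, said to be of generation $m$. The two children
belong to $\cF_{m+1}$.

Let $F=\bigcap_m\bigcup_{I\in\cF_m}I$, and let $\mu$ be the probability measure
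on $F$ with $\mu(I)=2^{1-m}$ for $I\in\cF_m$. An interval $U$ with
$w_{m+1}\le|U|<w_m$ meets at most two members of $\cF_m$, so
$\mu(U)\le C|U|^d$. Consequently $\mu\le C\mathcal H^d$.

\emph{Step 2: the barriers.} Fix numbers $k,n$ with
\begin{equation}\label{eq:kn}
k(\alpha p-1)\ge2p+2,\qquad (1-\alpha)(n-k)\ge6 .
\end{equation}
Constants $c,C$ may depend on $\alpha,p,d,k,n$. Put
\[
t_m=m^n\vartheta^{m-1},\qquad M_m=\frac{g_m}{4\Gamma(1-\alpha)\,t_m^\alpha}
\ge c\,m^{-2-\alpha n}\Lambda^m .
\]
For each $I'\in\cF_{m+1}$, choose a smooth function $\chi_{I'}$ with values in
$[0,1]$. It equals $1$ on $I'$, vanishes at distance $\ge g_m/3$ from $I'$, is
monotone on each side of $I'$, and satisfies $|\chi_{I'}'|\le C/g_m$. For
fixed $m$, these functions have disjoint supports. Define
\[
B_{I'}(y,v)=\frac{2^{-m}}{t_{m+1}}\,\chi_{I'}(y)\,\psi\Big(\frac v{M_m}-1\Big),
\qquad B_m=\sum_{I'\in\cF_{m+1}}B_{I'},\qquad B=\sum_{m\ge1}B_m .
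\]
Note that $2^{-m}/t_{m+1}=(m+1)^{-n}\Lambda^{pm}$.

Since $M_m\to\infty$, the last sum is locally finite. So $B$ is smooth,
nonnegative and convex in $v$. The term $B_m$ vanishes unless $v>M_m$. In that
case $m\le C\log\langle v\rangle$ and $\Lambda^m\le Cm^{2+\alpha n}M_m$, whence
\[
B_m\le\Lambda^{pm}\frac v{M_m}\le Cm^{(2+\alpha n)p}v^p,\qquad
|\partial_yB_m|\le Cm^2\Lambda^{q_dm}\frac v{M_m}
\le Cm^{2+(2+\alpha n)q_d}v^{q_d}.
\]
Thus $B$ satisfies \eqref{eq:growth}.

\emph{Step 3: a lower bound for all admissible functions.} Let $y$ be
admissible. For $\ell\in(0,1]$, let $x_\ell$ be the first point at which
$y=\ell$. For $I=[\ell_-,\ell_+]\in\cF_m$, put
\[
X(I)=\{x\in[0,x_{\ell_+}]:y(x)>\ell_-\}.
\]
Call $I$ \emph{fast} if $|X(I)|\le t_m$, and \emph{slow} otherwise. The
interval $[0,1]$ is fast because $t_1=1$. Let $F_y$ be the compact set of
points of $F$ that lie in no slow interval. We claim that
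\begin{equation}\label{eq:lower}
\int_0^1B(y,u)\,dx\ge\psi(1)\,\mu(F\setminus F_y).
\end{equation}

Let $I'=[\ell'_-,\ell'_+]$ be a slow child of a fast interval
$I=[\ell_-,\ell_+]\in\cF_m$, and let $T=x_{\ell'_+}$. On $[0,T]$ we have
$y\le\ell'_+$, and $\chi_{I'}$ is nondecreasing on $(-\infty,\ell'_+]$. It
vanishes below $\ell_*=\ell_-+g_m/2$. Moreover
$\{x\in[0,T]:y>\ell_-\}\subset X(I)$. Lemma~\ref{lem:cross} therefore gives
\[
\int_0^T\chi_{I'}(y)\,u\,dx\ge2M_m\int_0^T\chi_{I'}(y)\,dx .
\]
By Jensen's inequality for the measure $\chi_{I'}(y)\,dx$ on $[0,T]$,
\[
\int_0^TB_{I'}(y,u)\,dx\ge\frac{2^{-m}\psi(1)}{t_{m+1}}\int_0^T\chi_{I'}(y)\,dx
\ge\frac{2^{-m}\psi(1)}{t_{m+1}}\,|X(I')|\ge\psi(1)\mu(I').
\]
The slow children of fast intervals cover $F\setminus F_y$. Summing over them
proves \eqref{eq:lower}.

\emph{Step 4: a function that crosses all barriers cheaply.} Let
$\sigma_m=\varepsilon m^k\vartheta^m$, with $\varepsilon>0$ small. Let $\rho$
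be the measure on $[0,1]$ that spreads the mass $\sigma_m$ uniformly over each
gap of generation $m$. Its total mass $\tau$ is at most $C\varepsilon$, and we
take $\tau\le1$. The gaps are dense, so $\ell\mapsto1-\tau+\rho([0,\ell])$ is
continuous and strictly increasing. Let $\bar y$ be its inverse, extended by
zero to $[0,1-\tau]$. Thus $\bar y$ spends the time $\sigma_m$ in each gap of
generation $m$. Almost every $x>1-\tau$ is mapped into a gap.

By Fubini's theorem, $\bar y={}_0J_x^\alpha\bar u$, where $\bar u=0$ on
$[0,1-\tau]$ and, for $\ell=\bar y(x)>0$,
\begin{equation}\label{eq:ubar}
\Gamma(1-\alpha)\,\bar u(x)=\int_0^x(x-s)^{-\alpha}\,d\bar y(s)
=\int_0^\ell\rho([\ell',\ell])^{-\alpha}\,d\ell' .
\end{equation}
Suppose that $\ell$ lies in a gap of generation $m$, and let
$\ell\in I_m\subset\dots\subset I_1$ with $I_j\in\cF_j$. Put $I_0=I_1$.

If $1\le j\le m-2$ and $\ell'\in I_j\setminus I_{j+1}$, $\ell'<\ell$, then
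$[\ell',\ell]$ contains the leftmost gap of $I_{j+1}$. These $\ell'$ contribute
at most $w_j\sigma_{j+1}^{-\alpha}\le C\varepsilon^{-\alpha}j^{-\alpha k}\Lambda^j$
to \eqref{eq:ubar}.

It remains to consider $\ell'\in I_{m-1}$, for which
$\ell-\ell'\le C\lambda^{-m}$. The gap containing $\ell$ either starts at $0$
or is immediately preceded by a gap of generation $m-1$ or $m+1$. Gaps of these
three generations have length at least $cm^{-2}\lambda^{-m}$, and the density
of $\rho$ on them is at least $c\sigma_m\lambda^m$. Hence
$\rho([\ell',\ell])\ge cm^{-2}\sigma_m\lambda^m(\ell-\ell')$, and these $\ell'$
contribute at most $Cm^2\sigma_m^{-\alpha}\lambda^{-m}$. Altogether,
\[
0\le\bar u\le C\varepsilon^{-\alpha}m^{2-\alpha k}\Lambda^m
\quad\text{while $\bar y$ is in a gap of generation $m$.}
\]

The total time spent in such gaps is at most $C\varepsilon m^k\Lambda^{-pm}$.
By \eqref{eq:kn},
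\[
\int_0^1\bar u^p\,dx\le C\varepsilon^{1-\alpha p}\sum_mm^{2p-k(\alpha p-1)}<\infty,
\]
so $\bar y$ is admissible. Since $B_m$ vanishes on gaps of generation less than
$m$,
\[
\int_0^1B_m(\bar y,\bar u)\,dx
\le\frac{C\Lambda^{pm}}{m^nM_m}\sum_{j\ge m}
\varepsilon^{1-\alpha}j^{2+(1-\alpha)k}\Lambda^{-(p-1)j}
\le C\varepsilon^{1-\alpha}m^{4-(1-\alpha)(n-k)}
\le\frac{C\varepsilon^{1-\alpha}}{m^2}.
\]
Because $\alpha<1$, we can fix $\varepsilon$ so that
$\int_0^1B(\bar y,\bar u)\,dx\le\psi(1)/4$.

\emph{Step 5: the Lagrangian.} Let $\omega(v)=(1+v^2)^{p/2}$, and choose $A$
with
\[
A\psi(1)/4\ge\int_0^1\omega(\bar u)\,dx+N+2 .
\]
By Whitney's theorem \cite{Whitney}, a smooth function on $\R^2$ can be
approximated, together with its derivatives up to order two, by a real-analytic
function, within any positive continuous error. Let $L$ approximate
$\omega+AB$ in this sense, within $\min(1,\omega''(v)/2)$. Then $L$ is regular,
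$L_{vv}>0$, and \eqref{eq:growth} holds.

If $\cJ[y]\le\min\cJ+N\le\cJ[\bar y]+N$, then \eqref{eq:lower} gives
\[
A\psi(1)\,\mu(F\setminus F_y)\le\int_0^1\omega(\bar u)\,dx+A\psi(1)/4+N+2
\le A\psi(1)/2 .
\]
Hence $\mu(F_y)\ge1/2$, and so $\mathcal H^d(F_y)>0$.

\emph{Step 6: proof of (i)--(iii).} Let $\ell\in F_y$. Then $0<x_\ell<1$. If
$\ell\in I\in\cF_m$, then also $\ell-g_m\in I$, and so
\[
|\{x\in[0,x_\ell]:y(x)>\ell-g_m\}|\le t_m\qquad\text{for all }m .
\]
If $u$ were bounded near $x_\ell$, we would have
$\ell-y(x)\le C(x_\ell-x)^\alpha$ for $x<x_\ell$ close to $x_\ell$. This would
give $g_m\le Ct_m^\alpha$ for large $m$, contradicting $M_m\to\infty$. Thus
$x_\ell\in E$ and $F_y\subset y(E)$. Together with Lemma~\ref{lem:dist}, this
proves (i).

For every $m$, the set $\{x_\ell:\ell\in F_y\}$ is covered by the sets $X(I)$
with $I\in\cF_m$ fast. Their total measure is at most $2^{m-1}t_m$, which tends
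to zero. If $d=1$, then $y$ maps this null set onto the set $F_y$ of positive
Lebesgue measure. This proves (iii).

Finally, let $d<1$, and suppose that $L_y\in L^1$ and that \eqref{eq:EL} holds.
Put $P=L_v(y,u)$. Since $q_d<q_1$, \eqref{eq:coer} and \eqref{eq:growth} give
$|L_y|\le C(1+|P|)^\kappa$ for some $1<\kappa<1/(1-\alpha)$. By
Theorem~\ref{thm:map}, $P\in L^s_{\rm loc}[0,1)$ for some $s>\kappa$ with
$(\kappa-1)/s<\alpha$. Each further use of \eqref{eq:EL} replaces $1/s$ by any
positive number larger than $\kappa/s-\alpha$, and so lowers it by at least a
fixed amount. After finitely many steps $\kappa/s<\alpha$, and $P$ is locally
bounded. Then $E$ is empty, contrary to (i). This proves (ii).
\end{proof}

\begin{remark}
The logarithm in the first bound of \eqref{eq:growth} cannot be omitted. If
$L\le C\langle v\rangle^p$, then $\cJ$ is continuous in $u\in L^p$, and there
is no gap.
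\end{remark}

\section{Optimality of the Exponents}\label{sec:5}

In this section $L$ may depend on $x$. We use the following reduction twice.
Given a minimizer $y^*$, we add $(y-y^*(x))^2$ to $L$. This preserves the
regularity and growth hypotheses and the values of $L_y$, $L_v$ along $y^*$,
and it makes $y^*$ the only minimizer. The next proof treats the critical
exponent by the absorption argument of Brezis and Kato \cite{BK}.

\begin{theorem}[Regularity up to the critical exponent]\label{thm:reg}
Let $L$ be regular, with $|L_y|\le C\langle v\rangle^{q_0}$.
\begin{enumerate}
\item[(i)] The infimum of $\cJ$ over admissible functions of class
$C^\infty([a,b])$ equals $\min\cJ$.
\item[(ii)] For every minimizer, $u$ is continuous on $[a,b)$, $L_y\in L^1(a,b)$,
and \eqref{eq:EL} holds on $[a,b)$.
\item[(iii)] If also $L\in C^\infty$ and $L_{vv}>0$, every minimizer is of class
$C^\infty$ in $(a,b)$.
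\end{enumerate}
\end{theorem}

\begin{proof}
Let $y$ be a minimizer. By H\"older's and Chebyshev's inequalities,
\[
\|\Jl(u-T_ku)\|_\infty\le C\,|\{|u|>k\}|^{\alpha-1/p}\,
\|u\mathbf 1_{\{|u|>k\}}\|_p=o(k^{1-\alpha p}).
\]
Fix a set $U$ of positive measure on which $u$ is bounded. There are constants
$c_k=o(k^{1-\alpha p})$ such that $\tilde u_k=T_ku+c_k\mathbf 1_U$ is the Caputo
derivative of an admissible function $\tilde y_k$. Since $q_0-p=\alpha p-1$,
\[
\int_a^b|L(x,\tilde y_k,\tilde u_k)-L(x,y,\tilde u_k)|\,dx
\le o(k^{1-\alpha p})\,k^{q_0-p}\int_a^b\langle\tilde u_k\rangle^p\,dx\to0 .
\]
By convexity and dominated convergence,
$\int_a^bL(x,y,\tilde u_k)\,dx\to\cJ[y]$. Thus $\cJ[\tilde y_k]\to\cJ[y]$.
Each $\tilde u_k$ is a bounded almost everywhere limit of functions in
$C_c^\infty(a,b)$. The boundary condition can be kept by adding small multiples
of a fixed bump function. This proves (i).

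For (ii), we may assume that $y$ is the only minimizer. For large $k$, let
$y_k$ minimize $\cJ$ under the constraint $|u_k|\le k$. By the above,
$\cJ[y_k]\to\cJ[y]$. Hence $y_k\to y$ uniformly and $u_k\rightharpoonup u$ in
$L^p$. Theorem~\ref{thm:lsc}, applied to an interval $I$ and to its complement,
gives $\int_IL(x,y_k,u_k)\,dx\to\int_IL(x,y,u)\,dx$. By coercivity,
\begin{equation}\label{eq:small}
\limsup_{k\to\infty}\int_I|u_k|^p\,dx\to0\qquad\text{uniformly as }|I|\to0 .
\end{equation}

Let $f_k=L_y(x,y_k,u_k)$. Choose a bounded $h_0$, supported in
$\{|u_k|\le k-1\}$, with $\int(b-x)^{\alpha-1}h_0\,dx=1$. If $|w|\le k$ and
$h=w-u_k$, then $h-h_0\int(b-x)^{\alpha-1}h\,dx$ is a feasible direction for
$u_k$. Differentiating in this direction gives
\[
\int_a^b\big(L_v(x,y_k,u_k)-P_k\big)(w-u_k)\,dx\ge0,\qquad
P_k=K_k(b-x)^{\alpha-1}-\Jr f_k,
\]
with a constant $K_k$ independent of $w$. So $P_k=L_v$ where $|u_k|<k$, and
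$u_kP_k\ge u_kL_v$ almost everywhere. Put $Q_k=1+|P_k|$ and $\kappa=q_0/(p-1)$.
By \eqref{eq:coer},
\begin{equation}\label{eq:fk}
\langle u_k\rangle^{p-1}\le CQ_k,\qquad
|f_k|\le C\langle u_k\rangle^{\alpha p}Q_k,\qquad |f_k|\le CQ_k^\kappa .
\end{equation}

We first estimate $P_k$ near $b$. Since $q_0<q_1$, we can fix $\theta\in(0,1)$
with $\kappa(1-\alpha+\theta)<1$. Fix also $s>\max(\kappa/\alpha,1/(1-\alpha))$,
and let $1/r=1/s+\alpha$ and $\sigma=1-1/r+\theta$. For $\delta>0$, write
$\|g\|_{*}=\|(b-x)^\sigma g\|_{L^s(b-\delta,b)}$. This norm is finite for
$e(x)=(b-x)^{\alpha-1}$, hence for each $P_k$. On $(b-\delta,b)$,
\[
P_k=K_k'e-\mathcal Tf_k,\qquad
\mathcal Tf(x)=\frac1{\Gamma(\alpha)}\int_{b-\delta}^b
\left[(t-x)^{\alpha-1}\mathbf 1_{\{t>x\}}-e(x)\right]f(t)\,dt ,
\]
where $K_k'=K_k-\Gamma(\alpha)^{-1}\int_{b-\delta}^bf_k\,dt$. In the variables
$\xi=b-x$ and $\eta=b-t$, the kernel of $\mathcal T$ is bounded by
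\[
C(\xi-\eta)^{\alpha-1}\mathbf 1_{\{\xi/2<\eta<\xi\}}
+C\xi^{\alpha-1}\min(1,\eta/\xi).
\]
Theorem~\ref{thm:map} applies to the first part. For the second, use Young's
inequality on the multiplicative group $(0,\infty)$, with the kernel
$t^\theta\min(1,1/t)$. Together with \eqref{eq:fk}, we obtain
\begin{equation}\label{eq:abs}
\|P_k-K_k'e\|_*\le C\|(b-x)^\sigma f_k\|_{L^r(b-\delta,b)}
\le C\Big(\int_{b-\delta}^b\langle u_k\rangle^pdx\Big)^{\alpha}\|Q_k\|_* ,
\end{equation}
with $C$ independent of $\delta$ and $k$. Given $\varepsilon>0$, by
\eqref{eq:small} we can fix $\delta$ so that, for large $k$,
\[
\|P_k-K_k'e\|_*\le\varepsilon\left(\|1\|_*+|K_k'|\,\|e\|_*\right).
\]
By Chebyshev's inequality, there is a subset $U_k$ of $(b-\delta,b-\delta/2)$
of measure $\delta/4$ on which $u_k$, and hence $P_k$, is bounded independently
of $k$. Also $\|e\mathbf 1_{U_k}\|_*\ge c\|e\|_*$, with $c$ independent of
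$\delta$. Taking $\varepsilon<c/2$, we conclude that $K_k'$ and $\|Q_k\|_*$ are
bounded. By \eqref{eq:fk}, H\"older's inequality and the choice of $\theta$,
the $f_k$ are uniformly integrable on $(b-\delta,b)$. In particular $K_k$ is
bounded. Moreover, $f_k$ is bounded in $L^{s/\kappa}_{\rm loc}[b-\delta,b)$.

We extend the last bound to the left in steps. Suppose that it holds on
$[z,b)$. As $s/\kappa>1/\alpha$, the function $\Jr(f_k\mathbf 1_{(z,b)})$ is
uniformly bounded on $[a,z]$. On $I=(z-\delta',z)\cap(a,b)$,
Theorem~\ref{thm:map} and \eqref{eq:fk} give
\[
\|Q_k\|_{L^s(I)}\le C'+C\Big(\int_I\langle u_k\rangle^pdx\Big)^\alpha
\|Q_k\|_{L^s(I)},
\]
with $C$ independent of $z$. By \eqref{eq:small}, the last term can be absorbed
for a fixed small $\delta'$. After finitely many steps, $f_k$ is bounded in
$L^{s/\kappa}_{\rm loc}[a,b)$.

Along a subsequence, $K_k\to K$ and, by Theorem~\ref{thm:map}, $P_k\to P$
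locally uniformly in $[a,b)$. On compact subsets the constraint is inactive for
large $k$, so $u_k=V(x,y_k,P_k)\to V(x,y,P)$. Thus $u=V(x,y,P)$ is continuous,
$f_k\to L_y(x,y,u)$ in $L^1$, and \eqref{eq:EL} follows. This proves (ii).

For (iii), let $u$ be locally of class $C^\beta$ in $(a,b)$, with $\beta\ge0$.
By Theorem~\ref{thm:map} and \eqref{eq:EL}, $y$ and $P$ are locally of class
$C^{\beta+\alpha/2}$. Then so is $u=V(x,y,P)$, and we iterate.
\end{proof}

Since $q_d\to q_0$ as $d\to0$, Theorems~\ref{thm:main} and \ref{thm:reg} give
the exact range of the classical autonomous theory.

\begin{corollary}\label{cor:sharp}
Consider all problems \eqref{eq:J} with an autonomous real-analytic regular
Lagrangian such that $L_{vv}>0$ and $|L_y|\le C\langle v\rangle^q$. Each of the
following statements holds for all these problems if and only if
$q\le(1+\alpha)p-1$:
\begin{enumerate}
\item[(a)] every minimizer has an empty singular set;
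\item[(b)] every minimizer satisfies \eqref{eq:EL}, with $L_y$ integrable;
\item[(c)] the infimum over admissible functions in $C^1([a,b])$ equals the
minimum.
\end{enumerate}
\end{corollary}

We turn to the exponents $q_d$ with $d>0$.

\begin{theorem}[The size of the singular set]\label{thm:dim}
Let $0<d\le1$, and let $L$ be regular. Suppose that, for every $\varepsilon>0$,
\[
L\le C_\varepsilon\langle v\rangle^{p+\varepsilon},\qquad
|L_y|\le C_\varepsilon\langle v\rangle^{q_d+\varepsilon}.
\]
Then every minimizer satisfies $\dim E\le D(d)$ and $\dim y(E)\le d$. Both
bounds are attained by every minimizer of the autonomous problem of
Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
We may assume that $L\ge|v|^p$ and that $y$ is the only minimizer. Since a gap
may occur, we approximate $L$ from below. Put
\[
\hat L_k(x,y,v)=\min_{w\in\R}\{L(x,y,w)+k|v-w|\},\qquad
L_k=\hat L_k+\psi\big(|v|^p-\hat L_k\big).
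\]
The minimum is attained at the projection $w$ of $v$ onto
$[V(x,y,-k),V(x,y,k)]$, which depends continuously on $(x,y,v)$. Therefore
$\hat L_k$ has the continuous partial derivatives $L_y(x,y,w)$ and
$L_v(x,y,w)$. It is convex in $v$ and increases to $L$.

The function $(s,t)\mapsto s+\psi(t-s)$ is convex and nondecreasing in each
variable. So $L_k$ is convex in $v$, and
\[
\max(\hat L_k,|v|^p-1)\le L_k\le\max(\hat L_k,|v|^p)\le L .
\]
For fixed $k$ and bounded $y$, the derivative $\partial_yL_k$ is bounded. Where
$|L_v|\le k$, the functions $L_k$ and $L$ agree, together with their
derivatives in $y$ and $v$. By convexity, this includes every point where
$|\partial_vL_k|<k$.

Let $y_k$ minimize the functional with Lagrangian $L_k$. Its energy is at most
$\cJ[y]$, so $u_k$ is bounded in $L^p$. Apply Theorem~\ref{thm:lsc} to each
$\hat L_j$ and let $j\to\infty$. This shows that every limit of the $y_k$
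minimizes $\cJ$. Hence $y_k\to y$ uniformly and $u_k\rightharpoonup u$. Varying
$u_k$ by bounded functions $h$ with $\int(b-x)^{\alpha-1}h\,dx=0$, as in
\cite{LT}, we find that almost everywhere
\[
\partial_vL_k(x,y_k,u_k)=P_k:=K_k(b-x)^{\alpha-1}-\Jr f_k,\qquad
f_k=\partial_yL_k(x,y_k,u_k)\in L^\infty .
\]

Fix $\varepsilon>0$ and put $\kappa=(q_d+\varepsilon)/(p-1)>1$. If $1\le M\le k$,
then \eqref{eq:coer} gives $|f_k|\le CM^\kappa$ on $\{|P_k|<M\}$, with $C$
independent of $k$ and $M$. For each $b'<b$, Lemma~\ref{lem:trunc} yields
\begin{equation}\label{eq:hol}
|T_MP_k(x)-T_MP_k(z)|\le C_{b'}M^\kappa|x-z|^\alpha\qquad(x,z\in[a,b']).
\end{equation}
By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence of $P_k$
converges pointwise to a continuous function $P:[a,b)\to[-\infty,\infty]$.
This limit satisfies \eqref{eq:hol} for all $M\ge1$. Moreover
$u_k\to V(x,y,P)$ almost everywhere. Indeed, if $P(x)=+\infty$, then
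$u_k\ge V(x,y_k,M)$ for each $M$ and all large $k$, and similarly for
$-\infty$. Since $u_k$ is bounded in $L^p$, the pointwise limit is finite almost
everywhere and equals $u$. Thus $P=L_v(x,y,u)$ almost everywhere, and
$|P|=\infty$ on $E$.

Let $E'=E\cap[a,b'']$, with $b''<b'$. For $z\in E'$ and $x$ near $z$, apply
\eqref{eq:hol} to $P$ with $M^{1-\kappa}=2C_{b'}|x-z|^\alpha$. It gives
$|P(x)|\ge M/2$. On the other hand, convexity and the upper bound on $L$ give
$|L_v|\le C\langle v\rangle^{p-1+\varepsilon}$. So, almost everywhere near $E'$,
\[
\langle u(x)\rangle^{p}\ge c\,\operatorname{dist}(x,E')^{-\beta_\varepsilon},
\qquad
\beta_\varepsilon=\frac{\alpha p}{(\kappa-1)(p-1+\varepsilon)} .
\]
Since $u\in L^p$, the $r$-neighborhood of $E'$ has measure
$O(r^{\beta_\varepsilon})$. Hence $\dim E'\le1-\beta_\varepsilon$. As
$\varepsilon\to0$, this bound tends to $D(d)$, by \eqref{eq:D}. Letting
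$b''\to b$ gives $\dim E\le D(d)$.

The function $D$ is strictly increasing, so Lemma~\ref{lem:dist} gives
$\dim y(E)\le d$ when $d<1$. For $d=1$ this bound is trivial. The last
assertion follows from \eqref{eq:growth} and Theorem~\ref{thm:main}(i).
\end{proof}

\section{Conclusion}\label{sec:6}

The theorems of Clarke--Vinter and Alberti--Serra Cassano do not extend to any
order $0<\alpha<1$. The memory of the Caputo derivative is enough to produce
singular minimizers and Lavrentiev gaps in scalar, autonomous, real-analytic
problems (Theorem~\ref{thm:main}). The Euler--Lagrange equation of \cite{LT}
holds for all minimizers, with no regularity assumed in advance, exactly in the
range $q\le(1+\alpha)p-1$ (Corollary~\ref{cor:sharp}). For larger $q$ and
nearly $p$-growth, autonomous problems realize the largest possible dimension
of singular values (Theorem~\ref{thm:dim}). For $q>(p-1)/(1-\alpha)$, a method
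that minimizes over absolutely continuous trial functions may miss the minimum
by an arbitrarily large amount.

Two questions are not answered here. We do not know whether a gap with respect
to absolutely continuous functions can occur for $q\le(p-1)/(1-\alpha)$. Nor do
we know the largest dimension of the singular set $E$ itself, for autonomous
problems, when $q$ exceeds this exponent.

\end{document}
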